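\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\vol}{vol}

\title{\bfseries\Large Periodic orbits of single- and multi-layered complex systems:\\ sharp mean counts and a joint log-normal law}
\author{Claude}
\date{Autonomous unpublished manuscript}

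\begin{document}
\maketitle

\begin{abstract}
\noindent
We count the periodic points of a composition of independent homogeneous and isotropic Gaussian maps, the model whose mean number of fixed points was found by Ipsen and Forrester. The depth is fixed, the widths of the layers grow proportionally, and the kernels are twice differentiable and admissible in every dimension. Above the transition we find the mean number of points of each fixed period up to a factor $1+o(1)$. We prove that the counts for different periods, divided by their means, converge jointly to a log-normal law. The covariance for two periods is their greatest common divisor times an explicit function of their least common multiple. Below the transition, with exponentially high probability, there is exactly one fixed point and no other orbit with period below a given bound.
\end{abstract}

\section{Introduction}

May's random linear model~\cite{May} predicts when an equilibrium of a large system becomes unstable, but it cannot tell what takes its place. That question needs a non-linear model. Fyodorov and Khoruzhenko~\cite{FK} proposed one based on a Gaussian vector field, and found that the mean number of equilibria becomes exponentially large at May's threshold; see also~\cite{BFK}.

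Ipsen and Forrester~\cite{IF} studied the discrete-time system
\begin{equation}
\mathbf x(n+1)=\mathbf f(\mathbf x(n)),\qquad \mathbf f:\R^N\to\R^N,
\end{equation}
in which $\mathbf f$ is a composition of $D$ independent Gaussian layers. Their main theorem gives the mean number of fixed points as
\begin{equation}\label{IF}
\E[\cN_1]=\E\,|\det(J_{D-1}\cdots J_0-I)|,
\end{equation}
where the $J_d$ are independent rectangular real Ginibre matrices. For layers whose widths differ by bounded amounts, they derived the asymptotics of~\eqref{IF} above the threshold. Below it they predicted the limit $1$, and verified this for $D=1$. Two of their open problems ask for the distribution of $\cN_1$ and for the mean number of periodic orbits.

The closest later results on typical counts concern equilibria. The second moment method of Subag~\cite{Subag17} gives concentration about the mean for pure spherical spin glasses of high degree~\cite{SZ}, for their non-gradient analogues~\cite{Kivimae}, and for random polynomial systems~\cite{Subag23}. Lacroix-A-Chez-Toine, Le Doussal and Ros~\cite{LLR} used replicas to compute the typical complexity of the single-layer model of~\cite{FK}. For a divergence-free field they found that the factorial moments factorise at exponential order. Touboul~\cite{Touboul} obtained the exponential growth rate of the mean for recurrent neural networks.

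Here we solve both problems in the high-dimensional limit, away from the critical point, for every fixed depth and all fixed periods at once. The new difficulty with a periodic orbit is that it visits the same random layer several times. The factors of its Jacobian are therefore correlated, and the Kac--Rice integral is singular where the orbit approaches itself.

Section~\ref{model} defines the model and states Theorem~\ref{main}. Section~\ref{rmt} contains the random matrix estimates and makes no use of random fields. Section~\ref{summary} discusses what remains open. The theorem is proved in Appendix~\ref{app}.

\section{The model and the main result}\label{model}

We index the layers by $d\in\mathbb Z/D\mathbb Z$ in the order in which they act, so that
\[
\mathbf f=\mathbf f_{D-1}\circ\cdots\circ\mathbf f_0,\qquad \mathbf f_d:\R^{N_d}\to\R^{N_{d+1}}.
\]
A cyclic relabelling does not change the number of periodic points, so we take $N=N_0$ to be the smallest width. We let $N\to\infty$ with $D$ fixed and each $N_d/N$ converging to a finite limit. The layers are independent centred Gaussian maps with
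\begin{equation}\label{kernel}
\E[f_{d,a}(\mathbf x)f_{d,b}(\mathbf y)]=\delta_{ab}\,q_d\Big(\frac{\|\mathbf x-\mathbf y\|^2}{2N_d}\Big),\qquad q_d(t)=\int_{[0,\infty)}e^{-\lambda t}\mu_d(d\lambda).
\end{equation}
Here $\mu_d$ is a fixed finite measure with $0<\int\lambda^2\mu_d(d\lambda)<\infty$. By Schoenberg's theorem~\cite{Schoenberg}, the continuous isotropic kernels admissible in every dimension are exactly such Laplace transforms. The moment condition makes the layers non-constant and $C^1$. Put
\[
\gamma_d=-q_d'(0),\qquad \sigma_d^2=\gamma_d/N_d,\qquad \gamma=\gamma_0\cdots\gamma_{D-1}.
\]
The entries of $J_d$ in~\eqref{IF} have variance $\sigma_d^2$. We write $\cN_\ell$ for the number of points of minimal period $\ell$, so that there are $\cN_\ell/\ell$ orbits.

Suppose that $\gamma>1$. Define $m\in(0,N)$ and $\Sigma_N$ by
\begin{equation}\label{sigma}
\gamma\prod_d\Big(1-\frac m{N_d}\Big)=1,\qquad \Sigma_N=-\frac12\sum_d\Big(N_d\log\Big(1-\frac m{N_d}\Big)+m\Big),
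\end{equation}
and let $\theta_d=\lim m/N_d\in(0,1)$, $z_d=1-\theta_d$ and $h_d=\theta_d/z_d$. For $\gamma<1$ we set $\Sigma_N=0$.

Still with $\gamma>1$, and for $s\in[0,1]$, let $t_d=t_d(s)$ be the positive solution of the cyclic system on the left of
\begin{equation}\label{trec}
t_{d+1}=q_d(0)-s\,q_d(t_d),\qquad \rho_d=s\,\frac{q_d'(t_d)}{q_d'(0)},\qquad \rho=\prod_d\rho_d .
\end{equation}
One turn of this recursion is a bounded, non-decreasing, concave map. For $s<1$ it is positive at $0$. For $s=1$ it vanishes at $0$, has slope $\gamma>1$ there, and is strictly concave. Hence it has a unique positive fixed point, which attracts every positive starting value. The slope at this point is $\gamma\rho<1$, so $t_d$ is smooth in $s$. For $s=1$ this is the familiar distance recursion of deep random networks~\cite{Poole}. Finally, let
\begin{equation}\label{transfer}
T_d=\begin{pmatrix}\rho_d^2&0\\0&1\end{pmatrix}\begin{pmatrix}1-h_d&h_d\\-h_d&1+h_d\end{pmatrix},\qquad T=T_{D-1}\cdots T_0,
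\end{equation}
\begin{equation}\label{F}
F_n^\pm(s)=\frac{(1-\rho^n)(1\mp\rho^n)}{1-(\gamma\rho)^n}\Big(\frac{\gamma^n}{\tr T^n\mp2\rho^n}\Big)^{1/2},\qquad F_n^\pm=F_n^\pm(1).
\end{equation}

\begin{theorem}\label{main}
Consider the system above, with the depth and the periods fixed and $N\to\infty$.

\textup{(i)} If $\gamma>1$, then
\[
\E[\cN_\ell]=(\sqrt2+o(1))\,e^{\ell\Sigma_N}\times
\begin{cases}(F_\ell^+)^{(\ell-1)/2},&\ell\text{ odd},\\ (F_\ell^+)^{\ell/2-1}F^-_{\ell/2},&\ell\text{ even}.\end{cases}
\]

\textup{(ii)} If $\gamma>1$, then in the sense of finite-dimensional distributions
\[
\Big(\frac{\cN_\ell}{\E[\cN_\ell]}\Big)_{\ell\ge1}\longrightarrow\big(e^{Z_\ell-\frac12\E Z_\ell^2}\big)_{\ell\ge1},
\]
where $(Z_\ell)$ is a centred Gaussian sequence with
\[
\E[Z_\ell Z_{\ell'}]=\gcd(\ell,\ell')\log F^+_{\lcm(\ell,\ell')}>0 .
\]

\textup{(iii)} If $\gamma<1$, then $\E[\cN_1]-1$, $\mathbb P(\cN_1\ne1)$ and $\E[\cN_\ell]$ for $\ell\ge2$ are all $O(e^{-cN})$, for some $c>0$ which may depend on $\ell$.
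\end{theorem}

Part (i) with $\ell=1$ gives $\E[\cN_1]\sim\sqrt2e^{\Sigma_N}$ for arbitrary width ratios. If $N_d=N+\nu_d$ with fixed $\nu_d$, and $\hat\sigma^{2D}=N^D\prod_d\sigma_d^2$, then
\[
\Sigma_N=ND\big(\log\hat\sigma+\tfrac12(\hat\sigma^{-2}-1)\big)+\sum_d\nu_d\log\hat\sigma+o(1),
\]
and we recover the formula of~\cite{IF}. Part (iii) confirms the prediction of that paper below the threshold, at every depth. Ipsen and Forrester also expected the mean number of longer orbits to depend on the shape of the kernels. Part (i) shows that the shape enters only through a constant factor. By (ii), no count concentrates about its mean, and the counts for any two periods remain positively correlated.

The simplest case is $D=1$, where $\theta_0=1-1/\gamma$ and
\[
F_1^+=\frac{(1-\rho)^{3/2}}{(1-\gamma\rho)\sqrt{1+\rho-2\rho/\gamma}},\qquad
F_1^-=\frac{(1-\rho)\sqrt{1+\rho}}{(1-\gamma\rho)\sqrt{1-\rho+2\rho/\gamma}}.
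\]
For $q_0(t)=4^{-t}$ we have $\gamma=2\log2$ and $t_0=\rho=1/2$. Then $F_1^+\approx1.31$ and $F_1^-\approx1.81$.

\section{Determinants of large correlated products}\label{rmt}

A \emph{diagram} is a disjoint union of $r$ directed cycles, of lengths $\ell_1D,\dots,\ell_rD$. Each vertex $i$ has a successor $i+1$ and lies in a layer $d(i)$, with $d(i+1)=d(i)+1$. Every layer contains $k=\sum_c\ell_c$ vertices. We write $N_i$, $\sigma_i$, $z_i$ for $N_{d(i)}$, $\sigma_{d(i)}$, $z_{d(i)}$, and so on. Given matrices $J_i\in\R^{N_{i+1}\times N_i}$, let $A(J)$ be the block matrix with $J_i$ in position $(i+1,i)$, minus the identity. Then $|\det A(J)|$ is the product over the cycles of $|\det(\prod_iJ_i-I)|$.

A \emph{pair} is a set $\{i,j\}$ of two vertices in the same layer. The shift $\{i,j\}\mapsto\{i+1,j+1\}$ splits the pairs into \emph{pair cycles}. A pair cycle of length $nD$ has sign $-$ if $nD$ shifts interchange $i$ and $j$, and sign $+$ otherwise.

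A centred Gaussian family $(J_i)$ is \emph{homogeneous} if different layers are independent and, within layer $d$, the vectors $((J_i)_{ab})_i$ are i.i.d.\ in $(a,b)$ with covariance $\sigma_d^2\rho_{ij}$, where $\rho_{ii}=1$ and $\rho_{ij}\ge0$. Let $\rho_{(1)},\dots,\rho_{(nD)}$ be the correlations along a pair cycle $\mathfrak p$ of sign $\pm$. Form $T_{(e)}$ from $\rho_{(e)}$ and the corresponding layer as in~\eqref{transfer}, and put
\begin{equation}\label{Lambda}
\Lambda(\mathfrak p)=\gamma^{-n}\big(\tr T_{(nD)}\cdots T_{(1)}\mp2\rho_{(1)}\cdots\rho_{(nD)}\big).
\end{equation}

We need a rough bound that allows degenerate correlations, and a sharp estimate that allows conditioning.

\begin{proposition}\label{rough}
Let $\gamma\neq1$ and $\kappa>0$. There is $\eps>0$ such that, for large $N$, every homogeneous family satisfies
\[
\E\det(A^TA+\eps^2)^{1/2}\le e^{k\Sigma_N+\kappa N}.
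\]
\end{proposition}

\begin{proposition}\label{sharp}
Let $\gamma>1$ and $0<\tau<1$. Take a homogeneous family whose correlations converge, with $(\rho_{ij})\succeq\tau I$ in every layer. Replace the first $k$ columns of each $J_i$ by Gaussian columns that are independent of the other columns and of the other layers. Assume that:
\begin{itemize}
\item the rows of the new columns, stacked over the vertices of layer $d$, are independent and have a common covariance matrix between $\tau\sigma_d^2I$ and $\tau^{-1}\sigma_d^2I$;
\item $\E J_i$ vanishes outside its upper left $k\times k$ corner $\Delta_i$, which is bounded.
\end{itemize}
Then $e^{-k\Sigma_N}\E|\det A(J)|$ is bounded. Let $\Gamma_i$ be the covariance of a row of the new columns of $J_i$. If in addition the $\Delta_i$ converge and
\begin{equation}\label{balance}
N_{i+1}(\sigma_i^2I-\Gamma_i)-\Delta_i^T\Delta_i\to0,
\end{equation}
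then
\[
e^{-k\Sigma_N}\E|\det A(J)|\to2^{r/2}\,|\det(I-z\Delta)|\prod_{\mathfrak p}\Lambda(\mathfrak p)^{-1/2}.
\]
Here $z\Delta$ has the blocks $z_{i+1}\lim\Delta_i$ in positions $(i+1,i)$.
\end{proposition}

\paragraph{Averaging over one matrix.}
The absolute determinant has a singular logarithm. The next lemma replaces it by a smooth quantity. Its first identity is also used by Touboul~\cite{Touboul}, who estimates $\E|\det|$ within a factor $e^{O(n^{2/3})}$. Writing $|\det|$ as $\det^2/|\det|$ is familiar from supersymmetric calculations such as~\cite{Fyodorov}.

\begin{lemma}\label{smooth}
Let $Y$ be a fixed $n\times n$ matrix and $G$ a standard Gaussian one. Let $u_*\in[0,n]$ maximise the concave function $\phi(u)=\frac12\log\det(Y^TY+u)-\frac u2$ on $[0,\infty)$. Then
\begin{equation}\label{det2}
\E\det(Y+G)^2=\int_0^\infty e^{2\phi(u)}du\le(2n+2)e^{2\phi(u_*)}.
\end{equation}
For every $c>0$, uniformly over all $Y$ with $u_*\ge cn$,
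\[
\E|\det(Y+G)|=(\sqrt2+o(1))\,e^{\phi(u_*)}.
\]
\end{lemma}

\begin{proof}
Expand the determinant in minors of $G$. These are orthogonal, and a minor of order $j$ has second moment $j!=\int_0^\infty u^je^{-u}du$. This gives the identity in~\eqref{det2}. The bound holds because $2\phi'\le-\frac12$ beyond $2n$.

Let $\omega$ be uniform on the unit sphere. Computing the volume of $B^{-1}(\text{unit ball})$ gives $|\det B|=\det(B)^2\,\E_\omega\|B\omega\|^{-n}$ for invertible $B$. Take $B=Y+G$ and $y=B\omega\sim\mathrm N(Y\omega,I)$. Given $\omega$ and $y$, $|\det B|$ is $\|y\|$ times the absolute determinant of the compression $\omega^\perp\to y^\perp$. To this compression we apply~\eqref{det2}. Put $R=(Y^TY+u)^{-1}$, $\tilde R=(YY^T+u)^{-1}$ and $\chi=u\,\omega^TR\omega\in[0,1]$. Jacobi's complementary minor identity, for the matrix $\big(\begin{smallmatrix}\sqrt u&Y\\-Y^T&\sqrt u\end{smallmatrix}\big)$, gives
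\[
\E[\det(B)^2\mid\omega,y]=\int_0^\infty e^{2\phi(u)}\big(\chi\,y^T\tilde Ry+(y^TYR\omega)^2\big)du .
\]
Insert $\|y\|^{-n}=(2^{n/2}\Gamma(n/2))^{-1}\int_0^\infty t^{n/2-1}e^{-t\|y\|^2/2}dt$ and put $s=t/(1+t)$. The Gaussian factor changes the law of $y$ to $\mathrm N((1-s)Y\omega,(1-s)I)$, with weight $(1+t)^{-n/2}e^{-s\|Y\omega\|^2/2}$. Integrating over $y$ and setting $x=\sqrt s\,\omega$, we obtain the exact formula
\begin{gather*}
\E|\det(Y+G)|=\int_0^\infty du\,e^{2\phi(u)}\int_{\|x\|<1}\frac{dx}{(2\pi)^{n/2}}\,e^{-\|Yx\|^2/2}\,W,\\
W=\chi\tr R+(1-\|x\|^2)(1-\chi)+\|YR\omega\|^2 .
\end{gather*}

Let $R_*=R(u_*)$. Its eigenvalues $\lambda_a$ sum to $1$ and are at most $1/(cn)$, so $b=\tr R_*^2$ has order $1/n$. With $x\sim\mathrm N(0,R_*)$, the inner integral equals
\[
e^{-\phi(u_*)}\,\E\big[We^{-u_*(1-\|x\|^2)/2};\ \|x\|<1\big].
\]
On the window $|u-u_*|\le n^{2/3}$ we have $2\phi''=-(1+o(1))b$. Everywhere, $0\le W\le2\tr R+1=4\phi'+3$. By concavity the complement of the window contributes $O(e^{\phi(u_*)-c'n^{1/3}})$. Inside the window,
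\[
W=(1+o(1))\,u_*x^TR_*x+O(1-\|x\|^2)+O(1/n).
\]
Write $\|x\|^2=\sum\lambda_ag_a^2$ with standard Gaussians $g_a$. At least $cn/2$ of the $\lambda_a$ exceed $1/(2n)$, so Fourier inversion gives a uniform local limit theorem. The density of $\|x\|^2$ is $O(\sqrt n)$ everywhere, and is $(1+o(1))(4\pi b)^{-1/2}$ on $1+o(n^{-1/2})$. The same holds under the weight $g_a^2$, which just adds an independent $\lambda_a\chi^2_2$. The last expectation is therefore $(1+o(1))\,u_*b\,(2/u_*)(4\pi b)^{-1/2}\sim(b/\pi)^{1/2}$. The integral over $u$ supplies $(2\pi/b)^{1/2}e^{2\phi(u_*)}$.
\end{proof}

\paragraph{The resolvent.}
We use Girko's Hermitisation in a skew form. Mark one vertex of layer $0$ on each cycle. Let $P$ project onto the marked vertices and $P'$ onto their successors. For bounded $\eta,\eps\ge0$ put
\[
L=\begin{pmatrix}\eta P'+\eps&A(Y)\\-A(Y)^T&\eta P+\eps\end{pmatrix},\qquad\cG=L^{-1},\qquad\|Y\|=\max_i\|Y_i\|.
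\]
If $\eta$ or $\eps$ is bounded away from zero, then
\begin{equation}\label{Gbound}
\|\cG\|\le C(1+\|Y\|)^C .
\end{equation}
Since $L+L^T\succeq2\eps$, this is clear in the second case, and in the first it suffices to take $\eps=0$. If $L(x,y)=v$, then $\eta(\|P'x\|^2+\|Py\|^2)=\langle(x,y),v\rangle$. The equations determine the other components of $y$ by forward recursion, and those of $x$ by backward recursion. So $\|(x,y)\|\le C(1+\|Y\|)^C(\|v\|+\|v\|^{1/2}\|(x,y)\|^{1/2})$, which proves~\eqref{Gbound}.

We call the two copies of $\R^{N_i}$ the \emph{channels} $i$ and $i^*$, of the first and second \emph{type}. Write $L=L^\circ+X$, where $X_{i+1,i^*}=Y_i$ and $X_{i^*,i+1}=-Y_i^T$. Let $Y$ have the structure of a homogeneous family, with covariances $w_{ij}=O(1/N)$. By orthogonal invariance, $\E\cG$ vanishes between different layers and its other blocks are scalar. We identify it with a matrix $\tilde M$ indexed by channels. On such matrices define the positive linear map $\cS$ by
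\[
\cS[M]_{i+1,j+1}=w_{ij}N_iM_{i^*j^*},\qquad\cS[M]_{i^*j^*}=w_{ij}N_{i+1}M_{i+1,j+1},
\]
with all other entries zero. For fixed $B$, the matrix $\E[XBX^T]$ equals $\cS$ applied to the normalised block traces of $B$, up to an error of norm $O(\|B\|/N)$. By~\eqref{Gbound} and the Gaussian Poincar\'e inequality, normalised traces of blocks of $\cG$, and of products of two blocks, fluctuate by $O(1/N)$ in every $L^p$. Gaussian integration by parts in $L\cG=I$ thus gives the Dyson equation
\begin{equation}\label{dyson}
(L^\circ+\cS[\tilde M])\tilde M=I+O(1/N).
\end{equation}
We use the following theorem of Helton, Rashid Far and Speicher~\cite{HRS}. If $\cS$ is a positive linear map on a $C^*$-algebra and $V$ has strictly positive real part, then $(V+\cS[M])M=I$ has exactly one solution with strictly positive real part. For $\eps>0$ it identifies every limit point of $\tilde M$.

\begin{proof}[Proof of Proposition~\ref{rough}]
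Take $\eta=0$ and pass to a subsequence along which the correlations converge. When the $J_i$ are independent, $\tilde M$ has no entries between different vertices. On such matrices $\cS$ does not involve the correlations. By uniqueness, the limit of $N^{-1}\E\tr(A^TA+\eps^2)^{-1}$ is the same as in the independent case, for every $\eps$. Hence so is the limit of $N^{-1}\E\log\det(A^TA+\eps^2)$. This log-determinant is $O(1/\eps)$-Lipschitz in the underlying standard Gaussians. By Gaussian concentration and Jensen's inequality, it suffices to bound $\E\det(A^TA+\eps^2)$ for independent $J_i$.

Expand this determinant in squared minors of $A$. Each row of $A$ has just one entry with non-zero mean, so only the diagonal terms of each square survive. Consider a term that uses $j_i$ entries of $J_i$ and $n_i$ entries of the $i$-th identity block, and omits $a_i$ rows and $b_i$ columns at vertex $i$. Counting such terms gives
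\begin{equation}\label{perm}
\E\det(A^TA+\eps^2)=\sum\prod_i\binom{N_i}{n_i}\binom{N_i-n_i}{a_i}\binom{N_i-n_i}{b_i}j_i!\,\sigma_i^{2j_i}\eps^{a_i+b_i},
\end{equation}
where $N_i-n_i=j_{i-1}+a_i=j_i+b_i$. There are polynomially many terms. When all $a_i=b_i=0$, a cycle of length $\ell D$ contributes
\[
\Theta_j=\Big(\prod_d\frac{\sigma_d^{2j}N_d!}{(N_d-j)!}\Big)^\ell,\qquad\text{and}\qquad\max_j\Theta_j=e^{2\ell\Sigma_N+O(1)}.
\]
Apart from its power of $\eps$, each term of~\eqref{perm} is $\exp(Ng+O(\log N))$. Here $g$ is a bounded, uniformly continuous function of the indices divided by $N$. For any $\kappa'>0$, the terms with $\sum(a_i+b_i)\ge\kappa'N$ are negligible once $\eps$ is small. For small $\kappa'$ the other terms are at most $e^{2k\Sigma_N+\kappa N/2}$.
\end{proof}

For the rest of this section $\gamma>1$, and $\theta_d$, $z_d$ denote $m/N_d$, $1-m/N_d$ rather than their limits. Define
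\[
\alpha_1=(\gamma_0\theta_0)^{1/2},\qquad\alpha_{d+1}=\gamma_dz_d\alpha_d,\qquad\beta_d=\theta_d/(z_d\alpha_d).
\]
This is consistent because $\prod_d\gamma_dz_d=1$, and it gives $\beta_0=\alpha_1$. Let $M$ vanish between different vertices and equal
\[
\begin{pmatrix}\alpha_i&-1\\1&\beta_i\end{pmatrix}^{-1}=z_i\begin{pmatrix}\beta_i&1\\-1&\alpha_i\end{pmatrix}
\]
on the channels $i,i^*$. Then
\begin{equation}\label{rel}
\alpha_{i+1}=\sigma_i^2N_iM_{i^*i^*},\qquad\beta_i=\sigma_i^2N_{i+1}M_{i+1,i+1}.
\end{equation}

\begin{lemma}\label{res}
Let $0<\tau<1$, $\eps=0$ and $\eta=\tau\alpha_1$. Let $Y$ have covariances $w_{ij}=\sigma_i^2\rho_{ij}$, with $\rho_{ii}=1$ and convergent $\rho_{ij}\ge0$, except that $w_{ii}=(1-\tau)\sigma_0^2$ for marked $i$. Put $\Psi(Y)=\frac12\log\det L-\frac12r\tau m$.

\textup{(a)} The normalised trace of each block of $\cG$ within a layer equals the corresponding entry of $M$, up to $O(1/N)$ in every $L^p$.

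\textup{(b)} $\E e^\Psi\sim e^{k\Sigma_N}\prod_{\mathfrak p}\Lambda(\mathfrak p)^{-1/2}$, and $\E e^{4\Psi}\le C(\E e^\Psi)^4$.
\end{lemma}

\begin{proof}
\emph{Step 1: the pair operator.} Consider functions on ordered pairs $(x,y)$ of channels with the same type and the same layer. Let $\cB$ have entries $M_{xx'}M_{yy'}$, and let $\cW$ be the restriction of $\cS$. Then $\cB\cW$ splits over the cycles of ordered pairs of vertices, including the pairs $(i,i)$. Number the positions on such a cycle by $e$, and put $\rho_{(e)}=w_{ij}/\sigma_i^2$. Conjugate by the diagonal entries of $M$ and use~\eqref{rel}. This turns $\cB\cW$ into the operator
\begin{equation}\label{K}
\begin{aligned}
(K\xi)_e&=z_e\rho_{(e)}\xi_{e+1}+\theta_e\rho_{(e-1)}\xi^*_{e-1},\\
(K\xi)^*_e&=\theta_e\rho_{(e)}\xi_{e+1}+z_e\rho_{(e-1)}\xi^*_{e-1}.
\end{aligned}
\end{equation}
It describes a walk that is reflected with probability $\theta_e$ and survives a step with probability $\rho_{(e)}$. Every cycle passes a marked vertex, where $\rho_{(e)}\le\sqrt{1-\tau}$. Thus $K$ is dominated by an irreducible substochastic matrix with a deficient row. Its spectral radius is below $1$, uniformly in $N$ and in the correlations.

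In the variables $y_e=(\xi_e^*,\xi_{e+1})$, the rows of $I-K$ at position $e$ are
\[
\begin{pmatrix}1&-\theta_e\rho_{(e)}\\0&-z_e\rho_{(e)}\end{pmatrix}y_e-\begin{pmatrix}z_e\rho_{(e-1)}&0\\\theta_e\rho_{(e-1)}&-1\end{pmatrix}y_{e-1}.
\]
The transfer matrix for $\diag(\rho_{(e)},1)y_e$ is $T_{(e)}/\rho_{(e)}$, which has determinant one. With periodic ($+$) or antiperiodic ($-$) boundary conditions, block elimination gives $\det(I-K)=\Lambda$ as in~\eqref{Lambda}. The sign is fixed by setting all $\rho_{(e)}=0$.

\emph{Step 2: proof of \textup{(a)}.} By~\eqref{rel} and $\eta=\tau\alpha_1=\tau\beta_0$, the matrix $M$ solves the Dyson equation exactly. The linearisation at $M$ is $\zeta\mapsto\zeta+M\cS[\zeta]M$. The map $\cS$ sees only entries between channels of the same type. On those, $\zeta\mapsto M\cS[\zeta]M$ is dominated entrywise by $\cB\cW$. So the linearisation has a bounded inverse.

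The real part of $M$ is positive definite. For small $\eps>0$, the implicit function theorem therefore gives a solution of the limiting equation that is near $M$ and has positive real part. By~\cite{HRS} it is the limit of $\tilde M$ for that $\eps$. By~\eqref{Gbound}, $\eps$ changes $\tilde M$ by $O(\eps)$. Hence $\zeta=\tilde M-M\to0$ at $\eps=0$. Now~\eqref{dyson} reads $\zeta+M\cS[\zeta]M=O(1/N)+O(\|\zeta\|^2)$, so $\zeta=O(1/N)$.

\emph{Step 3: exponential moments.} We have $\partial\Psi/\partial Y_i=-\cG_{i+1,i^*}$. On the convex set $\{\|Y\|\le K_0\}$, the function $\Psi$ is therefore $O(1)$-Lipschitz in the underlying standard Gaussians. Everywhere, $e^{\pm\Psi}\le(C(1+\|Y\|))^{CN}$. Also $\mathbb P(\|Y\|>K_0)\le e^{-cK_0^2N}$ for large $K_0$. So the complement is negligible for a large fixed $K_0$. Gaussian concentration for a Lipschitz extension gives the fourth moment bound. In particular, the tilt $e^\Psi/\E e^\Psi$ is bounded in $L^2$.

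\emph{Step 4: removing the correlations.} Multiply all $w_{ij}$ with $i\ne j$ by $\lambda\in[0,1]$. Gaussian interpolation shows that $\partial_\lambda\log\E e^\Psi$ is the tilted mean of
\[
\frac12\sum_{i\ne j}w_{ij}\Big(\langle\cG_{i+1,i^*},\cG_{j+1,j^*}\rangle-\langle\cG_{i+1,j^*},\cG_{j+1,i^*}\rangle+\tr\cG_{i+1,j+1}\tr\cG_{j^*i^*}\Big).
\]
The sum runs over ordered pairs within a layer, and $\langle B,B'\rangle=\tr BB'^T$. The last term is $O(1/N)$ by (a). The others concentrate, so by Step 3 the tilt can be dropped.

We compute their means from a two-resolvent equation, as in~\cite{CES}. Let $\cT$ have the entries $N_x^{-1}\E\langle\cG_{xx'},\cG_{yy'}\rangle$, indexed by the pairs of Step 1. Let $E$ be the identity block in position $(x',y')$. Integration by parts in $L\cG E\cG^T=E\cG^T$ gives
\[
\E[\cG E\cG^T]=M\big(E+\cS[\E\,\cG E\cG^T]\big)M^T+o(1).
\]
On pairs of distinct vertices this says $\cT=(I-\lambda\cB\cW)^{-1}\cB+o(1)$. Let $\mathsf S$ swap the two members of a pair. The derivative above is $\frac14\tr[\cW\cT(I-\mathsf S)]+o(1)$, which is half the trace of $\cW\cT$ on antisymmetric functions, up to $o(1)$. These functions are periodic on pair cycles of sign $+$ and antiperiodic on those of sign $-$. Integrating over $\lambda$ and using Step 1, we find
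\begin{equation}\label{ratio}
\E e^\Psi\big/\E_{\rm ind}e^\Psi\to\prod_{\mathfrak p}\Lambda(\mathfrak p)^{-1/2},
\end{equation}
where $\E_{\rm ind}$ refers to independent $Y_i$.

\emph{Step 5: the independent case.} It suffices to treat one cycle, of length $\ell D$. Put $H=\ell\sum_dh_d$. Apply~\eqref{ratio} to two copies of the cycle carrying identical matrices $Y_i$. The only non-trivial pair cycle has one correlation $1-\tau$, and its other correlations are $1$. The second factors in~\eqref{transfer} multiply by adding the $h_d$. Hence
\begin{equation}\label{two}
\E e^{2\Psi}/(\E e^\Psi)^2\to\gamma^{\ell/2}\big(\tau^2+\tau(2-\tau)H\big)^{-1/2}.
\end{equation}

The numerator can also be computed directly. Write $\det L=\sum_a c_a\eta^{2a}$. Then $c_a$ is the sum of the squared minors of $A$ that omit $a$ columns at the marked vertex and $a$ rows at its successor. Adding independent noise of variance $v$ to the marked matrix gives mean squared determinant $\sum_aa!\,v^a\E c_a$. By~\eqref{perm} with $\eps=0$, this equals $\sum_j\Theta_j(1-\tau+v/\sigma_0^2)^j$. Compare coefficients of $v$ and use $\eta^2=\tau^2\sigma_0^2m$. We obtain
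\[
\E e^{2\Psi}=\sum_j\Theta_j\,\mathbb P\big(\mathrm{Bin}(j,\tau)=\mathrm{Poi}(\tau m)\big),
\]
with independent binomial and Poisson variables. The sequence $\Theta_j$ is log-concave. For $j=m+O(\sqrt N)$, Stirling's formula gives
\[
\Theta_j\sim\gamma^{\ell/2}e^{2\ell\Sigma_N}e^{-H(j-m)^2/2m}.
\]
The probability is $O(m^{-1/2})$ for all $j$. In the same range it is asymptotic to the normal density at $0$ with mean $\tau(j-m)$ and variance $\tau(2-\tau)m$. Summing, $\E e^{2\Psi}$ is asymptotic to $e^{2\ell\Sigma_N}$ times the right-hand side of~\eqref{two}. Thus $\E e^\Psi\sim e^{\ell\Sigma_N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
For marked $i$ write $J_i=Y_i+\sqrt\tau\sigma_0G_i$, with standard Gaussian $G_i$ independent of everything else. Put $Y_i=J_i$ otherwise. Obtain $\bar Y$ from $Y$ by resampling the first $k$ columns like the other columns. Lemma~\ref{res} applies to $\bar Y$. As in Step 3, we may restrict to the event $\Omega$ that $\|Y\|,\|\bar Y\|\le K_0$. On $\Omega$, the difference $Y-\bar Y$ has bounded rank, so $\Psi(Y)-\Psi(\bar Y)=O(1)$ by~\eqref{Gbound}.

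Consider one cycle $c$, with marked vertex $0$. Let $\Pi$ be the ordered product of its unmarked matrices, which almost surely has rank $N$. The $(0,1)$ block of $A^{-1}$ on this cycle is $(\Pi Y_0-I)^{-1}\Pi$. So the cycle contributes to $\det L$ the factor
\[
\det\big((\Pi Y_0-I)(\Pi Y_0-I)^T+\eta^2\Pi\Pi^T\big).
\]
Apply Lemma~\ref{smooth} to $(\tau\sigma_0^2\Pi\Pi^T)^{-1/2}(\Pi Y_0-I)$, with $\eta^2=\tau\sigma_0^2u$. Absorb $\frac12\log\det(\tau\sigma_0^2\Pi\Pi^T)$ into the function $\phi$, and call the result $\phi_c$. Then $\Psi=\sum_c\phi_c(\tau m)$.

Let $X_c=2N\phi_c'(\tau m)$. It is a bounded multiple of $\frac12(\tr\cG_{11}+\tr\cG_{0^*0^*})-\alpha_1/\sigma_0^2$. At $\bar Y$ this is $O(1)$ in $L^p$, by Lemma~\ref{res}(a) and~\eqref{rel}, and it is $O(1)$-Lipschitz on $\{\|\bar Y\|\le K_0\}$. Passing to $Y$ changes it by $O(1)$ on $\Omega$. Thus $X_c$ has Gaussian tails on $\Omega$.

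Suppose that $|X_c|\le N^{1/3}$. Since $\tr R^2\ge(\tr R)^2/N$, we get $u_*=\tau m+O(N^{1/3})$ and $\phi_c(u_*)=\phi_c(\tau m)+o(1)$. Averaging over $G_0$ then gives $(\sqrt2+o(1))e^{\phi_c(\tau m)}$. In any case the average is at most $C\sqrt Ne^{\phi_c(\tau m)+|X_c|/2}$, by~\eqref{det2} and concavity. By H\"older's inequality the event $|X_c|>N^{1/3}$ is negligible. Hence
\begin{equation}\label{reduce}
\E|\det A(J)|=2^{r/2}\E[e^{\Psi(Y)};\Omega]+o(e^{k\Sigma_N}),
\end{equation}
which proves boundedness.

Now assume~\eqref{balance}. Take the Schur complement of $L$ on the first $k$ coordinates of every channel. The remaining block is independent of the removed rows and columns. Lemma~\ref{res}(a) holds for its inverse, since removing $k$ coordinates changes~\eqref{dyson} by $O(1/N)$. Each quadratic form in the removed rows and columns has conditional variance $O(1/N)$. Its conditional mean is a covariance times a block trace. By~\eqref{rel} and~\eqref{balance}, the Schur complement equals
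\[
\begin{pmatrix}\diag(\alpha_iI)&A(\Delta)\\-A(\Delta)^T&\diag\big(\beta_iI-z_{i+1}\beta_{i+1}\Delta_i^T\Delta_i\big)\end{pmatrix}+o(1)
\]
in probability. Eliminate the upper left block, using $\alpha^{-1}-z\beta=z/\alpha$ and $\alpha^{-1}+\beta=1/(z\alpha)$. What remains is the quadratic form
\[
\sum_i\frac{\|z_{i+1}\Delta_iy_i-y_{i+1}\|^2}{z_{i+1}\alpha_{i+1}} .
\]
For $\bar Y$ the same holds with $\Delta=0$. Therefore $e^{\Psi(Y)-\Psi(\bar Y)}\to|\det(I-z\Delta)|$ in probability, and it is bounded on $\Omega$. Combine this with~\eqref{reduce} and Lemma~\ref{res}(b).
\end{proof}

\section{Summary and outlook}\label{summary}

We have extended the mean count of fixed points in~\cite{IF} to the joint limit law of the numbers of periodic points. Above the threshold, each pair cycle contributes one factor $F_n^\pm$ to a Kac--Rice moment. The pair cycles inside an orbit determine its mean, and those joining two orbits determine their covariance. This is the origin of the greatest common divisor and the least common multiple in Theorem~\ref{main}. The counts do not concentrate, in contrast to those of~\cite{SZ,Kivimae,Subag23}, but their logarithms fluctuate only on the scale $O(1)$.

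The theorem leaves several questions open. It does not cover $\gamma=1$, nor periods or depths that grow with $N$. It does not distinguish stable orbits from unstable ones. It also assumes that the components of each layer are independent. For fields with a gradient part, the calculation in~\cite{LLR} predicts typical counts exponentially smaller than the mean, so a different limit law is to be expected there.

\appendix
\section{Proof of the main theorem}\label{app}

We first compute mixed moments for correlated copies of the system, and then identify the limit law by a martingale argument.

Attach a copy of the system to each cycle of a diagram. The copies are jointly Gaussian, and the cross-covariance of copies $c,c'$ is $s_{cc'}\in[0,1]$ times~\eqref{kernel}, with $s_{cc}=1$. We write $s_{ij}$ for the value on the cycles through $i$ and $j$. A \emph{solution} is a configuration $\mathbf x_i\in\R^{N_i}$ in which $\mathbf x_{i+1}$ is the image of $\mathbf x_i$ under the relevant layer and copy. For a pair put $t_{ij}=\|\mathbf x_i-\mathbf x_j\|^2/2N_i$.

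Fix $\delta\in(0,1)$, with $\delta<\min_dt_d(1)$ if $\gamma>1$. A cycle is \emph{separated} if $t_{ij}\ge\delta$ for all of its pairs. We consider three situations:
\begin{itemize}
\item[(I)] the matrix $(s_{cc'})$ is positive definite, and every cycle is separated;
\item[(II)] there is one cycle, and all $t_{ij}>0$;
\item[(III)] there are two separated cycles of equal length carrying the same copy, and all $t_{ij}>0$.
\end{itemize}
Two orbits that meet stay together, so the solutions in (II) correspond to the points of minimal period $\ell$.

\begin{proposition}\label{moments}
If $\gamma>1$, the mean number of solutions in each of \textup{(I)--(III)} is asymptotic to
\[
2^{r/2}e^{k\Sigma_N}\prod_{\mathfrak p}F_n^\pm(s),
\]
where $nD$, $\pm$ and $s$ are the length, sign and correlation $s_{ij}$ of the pair cycle $\mathfrak p$. If $\gamma<1$ and $k\ge2$, the mean in \textup{(II)} and \textup{(III)} is $O(e^{-cN})$.
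\end{proposition}

The next three paragraphs prove this proposition.

\paragraph{The Kac--Rice integral.}
The spectral measure of each layer has an absolutely continuous part with positive density. So its values and gradients at distinct points are linearly independent random variables. In (I), every copy contains an independent multiple of such a field. We may therefore use the Kac--Rice formula in the form~\cite[Theorem~2.2]{AAL}. It states that, for a $C^1$ Gaussian field from an open subset of $\R^n$ to $\R^n$ with non-degenerate values, the mean number of zeros in a Borel set is the integral of the density at zero times the conditional mean absolute Jacobian.

As in replicated Kac--Rice calculations~\cite{LLR}, we pass to Gram matrices. Let $X_d$ have the $k$ columns $\mathbf x_i$ of layer $d$, and let $X_d'$ have the columns $\mathbf x_{i+1}$. Put
\[
Q_d=\frac{X_d^TX_d}{N_d},\qquad Q_d'=\frac{X_d'^TX_d'}{N_{d+1}},\qquad C_d=\big(s_{ij}q_d(t_{ij})\big)_{ij},\qquad\Xi_d=C_d^{-1/2}Q_d'C_d^{-1/2}.
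\]
Thus $Q_d'$ is a relabelling of $Q_{d+1}$, and $C_d$ is a function of $Q_d$. Let $\varpi(dQ)=(\det Q)^{-(k+1)/2}dQ$ be the invariant measure on positive definite matrices, and let $\mathsf I(\Xi)=\frac12(\tr\Xi-k-\log\det\Xi)$. By Wishart's formula the mean number of solutions is
\begin{equation}\label{KR}
\int\mathcal D(Q)\prod_dc_{N_{d+1}}e^{-N_{d+1}\mathsf I(\Xi_d)}\varpi(dQ_d').
\end{equation}
Here $c_n\le n^C$ makes $c_ne^{-n\mathsf I}\varpi$ a probability measure. The factor $\mathcal D(Q)$ is the mean of $|\det A(J)|$ given that the configuration is a solution, where $J_i$ is the Jacobian of the layer at $\mathbf x_i$.

Choose coordinates by Gram--Schmidt, so that the points of each layer span the first $k$ axes. Put $\rho_{ij}=s_{ij}q_d'(t_{ij})/q_d'(0)$. Differentiating~\eqref{kernel} shows that the last $N_d-k$ columns of the $J_i$ are homogeneous with these correlations. They are independent of the values and of the first $k$ columns. Moreover, the covariance of a row of $J_i$ with the corresponding value at $\mathbf x_j$ is $\sigma_d^2\rho_{ij}(\mathbf x_j-\mathbf x_i)$. Let $E_i$ have these vectors as columns. Gaussian regression gives, on the first $k$ coordinates,
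\begin{equation}\label{regress}
\Delta_i=X_d'C_d^{-1}E_i^T,\qquad\sigma_d^2I-\Gamma_i=E_iC_d^{-1}E_i^T,\qquad\Delta_i^T\Delta_i=N_{d+1}E_iC_d^{-1}Q_d'C_d^{-1}E_i^T .
\end{equation}
In particular $\|\Delta_i\|^2\le C\|\Xi_d\|$. Testing $Q_d'$ and $C_d$ on the difference of two basis vectors gives
\begin{equation}\label{txi}
t_{i+1,j+1}=\xi\,\big(q_d(0)-s_{ij}q_d(t_{ij})\big),
\end{equation}
where $\xi$ lies between the extreme eigenvalues of $\Xi_d$. We split~\eqref{KR} according to whether $\cI=\sum_d\mathsf I(\Xi_d)$ is below a small constant $\iota>0$.

\paragraph{The main contribution.}
Let $\gamma<1$ and $k\ge2$ in (II) or (III). Then~\eqref{txi} gives $t_{i+1,j+1}\le\xi\gamma_dt_{ij}$. Going round a pair cycle shows that $\{\cI<\iota\}$ is empty for small $\iota$.

Let $\gamma>1$. Define $Q^*$ by $(Q^*_{d+1})_{ii}=q_d(0)$ and $t_{ij}=t_{d(i)}(s_{ij})$. It is the limit of the iteration $Q_d'=C_d$ started from the identity, so it is positive semi-definite. Being a fixed point of this iteration, it is positive definite. Compare~\eqref{txi} with the recursions in which $\xi$ is a constant slightly above or slightly below $1$. This shows that $\{\cI<\iota\}$ is a neighbourhood of $Q^*$ that shrinks to $Q^*$ as $\iota\to0$.

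After rescaling space by $N_d^{-1/2}$, the covariances of values and gradients are continuous functions of $Q$ that do not depend on $N$. They are non-degenerate at $Q^*$. So Proposition~\ref{sharp} applies with a fixed $\tau$ when $\iota$ is small. Arguing along subsequences, $e^{-k\Sigma_N}\mathcal D$ is uniformly bounded on $\{\cI<\iota\}$.

If $Q\to Q^*$, then $C_d^{-1}Q_d'\to I$, and~\eqref{regress} gives~\eqref{balance}. It also shows that, in the limit,
\[
\Delta_i^T:\ \mathbf x_{j+1}/N_{d+1}\longmapsto\gamma_d\rho_{ij}(\mathbf x_j-\mathbf x_i)/N_d .
\]
Hence $(z\Delta)^T$ annihilates the vector $\mathbf x_i$ placed at vertex $i$. Modulo these vectors it is a weighted permutation of the ordered pairs $(i,j)$, $i\neq j$. The weights over $D$ steps multiply to $\rho$, because $\prod_dz_d\gamma_d=1$. A pair cycle of sign $+$ consists of two ordered cycles of length $nD$, and one of sign $-$ consists of a single ordered cycle of length $2nD$. Therefore
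\[
e^{-k\Sigma_N}\mathcal D\to2^{r/2}\prod_{\mathfrak p}(1-\rho^n)(1\mp\rho^n)\Lambda(\mathfrak p)^{-1/2}.
\]

Finally, the diagonal of $C_d$ is constant, and $\partial(C_d)_{ij}/\partial(Q_d)_{ij}=\gamma_d\rho_{ij}$. So the map $Q\mapsto\Xi$ has Jacobian $\prod_{\mathfrak p}(1-(\gamma\rho)^n)>0$ at $Q^*$, relative to $\varpi$. Change variables to $\Xi$ and use the law of large numbers for Wishart matrices. The region $\{\cI<\iota\}$ then contributes exactly the expression in Proposition~\ref{moments}.

\paragraph{The remaining configurations.}
We show that $\{\cI\ge\iota\}$ contributes $O(e^{k\Sigma_N-cN})$. This region includes the singular configurations. We control them by polynomial interpolation, a device used for moments of zero counts in~\cite{GS}.

Let $t_{\min}$ be the least of $1$ and the $t_{ij}$ with $s_{ij}=1$. For integers $\nu,n\ge0$, consider the set where $\nu\le\cI<\nu+1$ and $e^{-n-1}<t_{\min}\le e^{-n}$. For numbers or quadratic forms, write $a\lesssim b$ if $a\le e^{C(\nu+1)}b$, and $a\asymp b$ if both inequalities hold. On this set $Q_d'\asymp C_d$ and $\|Q_d\|\le C(\nu+1)$. By~\eqref{txi}, all $t_{ij}$ on a pair cycle with $s_{ij}=1$ are comparable in this sense. We claim that, for every $\kappa>0$ and large $N$,
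\begin{equation}\label{claims}
\varpi^{\otimes D}(\text{the set})\lesssim(n+1)^k,\qquad\mathcal D\lesssim C_\kappa\,e^{-n/2}e^{k\Sigma_N+\kappa N}.
\end{equation}
The remaining factor in~\eqref{KR} is at most $N^Ce^{-N\max(\nu,\iota)}$. Taking $\kappa=\iota/2$ and summing over $\nu$ and $n$ then finishes the proof of Proposition~\ref{moments}.

\emph{The volume.} Put $y_i=\mathbf x_i/\sqrt{N_d}\in\R^k$, and suppose first that all points belong to the same copy. For every polynomial $p$ of bounded degree with coefficients $\lesssim1$,
\begin{equation}\label{test}
\Big(\sum_ia_ip(y_i)\Big)^2\lesssim a^TC_da .
\end{equation}
To see this, let $\lambda$ range over a compact subset of $(0,\infty)$ of positive $\mu_d$-measure. Expand the middle factor of $e^{-\lambda\|y\|^2/2}e^{\lambda y\cdot y'}e^{-\lambda\|y'\|^2/2}$ in monomials. This proves~\eqref{test} for this kernel, with $pe^{-\lambda\|y\|^2/2}$ in place of $p$. Now multiply $p$ by the polynomial in $\|y\|^2$ that interpolates $e^{\lambda\|y\|^2/2}$ at the $k$ points. By Newton's formula its coefficients are at most $Ce^{C\|Q_d\|}$. Integrating over $\lambda$ gives~\eqref{test}.

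Take for $p$ a product of affine functions with unit gradients, vanishing at all points but one. This gives $C_d\gtrsim t_{\min}^kI$. In (I) the same bound follows by comparing $C_d$ with its diagonal blocks. By invariance, for any reference matrix $Q^\circ$, the set $\{Q\asymp Q^\circ\}$ has $\varpi$-measure $\lesssim1$. It remains to count reference matrices.

In (I), the identity suffices.

In (II), linear $p$ in~\eqref{test} give $Q_d'\asymp C_d\gtrsim Q_d$. Go once round the cycle. It follows that all $Q_d$, and all cyclic shifts of $Q_0$, are comparable. They are thus comparable to the average of these shifts, which is a circulant matrix. Its eigenvalues lie between $e^{-C(n+\nu+1)}$ and $C(\nu+1)$. Rounding them to powers of $e$ leaves at most $(C(n+\nu+1))^k$ reference matrices.

In (III), the identity suffices if $t_{\min}\ge e^{-C'(\nu+1)}$. Otherwise, for large $C'$, one pair cycle matches each $y_i$ on the first cycle with a point $y_i'$ on the second, at a distance below $\sqrt{2\delta}/4$. Let $a_i,a_i'$ be the coefficients of these points. Then
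\[
a^TC_da\asymp\sum_i\big((a_i+a_i')^2+t_{\min}a_i'^2\big).
\]
The upper bound is the triangle inequality. For the lower bound, let $p$ be a product of affine functions that vanishes at $y_j,y_j'$ for $j\ne i$ and is bounded away from zero at $y_i,y_i'$. Apply~\eqref{test} to $p(y)\langle y-y_i,y_i'-y_i\rangle/\|y_i'-y_i\|$, which controls $t_{\min}a_i'^2$. Then apply it to $p$, using $|p(y_i')-p(y_i)|\lesssim t_{\min}^{1/2}$. There are at most $k$ matchings, so at most $k$ reference matrices.

\emph{The determinant.} Let $A_\parallel$ consist of the first $k$ columns of $A$ at each vertex, and let $A_\perp$ consist of the other columns. They are independent, and $|\det A|\le\vol(A_\parallel)\vol(A_\perp)$, where $\vol(B)=\det(B^TB)^{1/2}$. Complete $A_\perp$ to the matrix $\bar A$ of a homogeneous family. By a Schur complement,
\[
\vol(A_\perp)\le\eps^{-k^2D}\det(\bar A^T\bar A+\eps^2)^{1/2},
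\]
and Proposition~\ref{rough} bounds the mean of the right-hand side.

The matrix $A_\parallel$ has $k^2D$ columns, and by~\eqref{regress} each moment of its norm is $\lesssim1$. This suffices if $t_{\min}\ge\delta$. Otherwise we are in (II) or (III); let $\{i,j\}$ attain $t_{\min}$. Place the vectors $\mathbf u_{i+e}=\mathbf x_{j+e}-\mathbf x_{i+e}$ on the cycle through $i$, and zero elsewhere. The components of $A\mathbf u$ are then, up to sign, Taylor remainders
\[
\mathbf f_d(\mathbf x+\mathbf u)-\mathbf f_d(\mathbf x)-\nabla\mathbf f_d(\mathbf x)\mathbf u .
\]
Let $t=\|\mathbf u\|^2/2N_d\asymp t_{\min}$ in this remainder. Before conditioning, each of its coordinates has variance
\[
2(q_d(0)-q_d(t))+4tq_d'(t)+2\gamma_dt\le4q_d''(0)t^2 .
\]
Conditioning lowers the variance. As in~\eqref{regress}, it adds a mean whose squared norm is at most $N_{d+1}\|\Xi_d\|$ times this variance. So the least singular value of $A_\parallel$ has second moment $\lesssim t_{\min}$. By the Cauchy--Schwarz inequality, $\E\vol(A_\parallel)\lesssim t_{\min}^{1/2}$. This proves~\eqref{claims} and Proposition~\ref{moments}.

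\paragraph{Parts (i) and (iii).}
A cycle of length $\ell D$ has $\lfloor(\ell-1)/2\rfloor$ pair cycles of length $\ell D$ and sign $+$. For even $\ell$ it has one more, of length $\ell D/2$ and sign $-$. So situation (II) gives (i).

If $\gamma<1$, situation (II) bounds $\E[\cN_\ell]$ for $\ell\ge2$, and (III) gives $\E[\cN_1(\cN_1-1)]=O(e^{-cN})$. By~\eqref{IF} and Jensen's inequality, $\E[\cN_1]\ge1$. Hence both $\E[\cN_1]-1$ and $\mathbb P(\cN_1=0)$ are at most $\E(\cN_1-1)_+$. This quantity and $\mathbb P(\cN_1\ge2)$ are at most $\E[\cN_1(\cN_1-1)]$, which proves (iii).

\paragraph{Part (ii).}
A log-normal law is not determined by its moments. We therefore use a martingale, following the treatment of the Sherrington--Kirkpatrick model by Comets and Neveu~\cite{CN}.

Let $\cN_\ell^\delta$ count the points of period $\ell$ whose orbits are separated. Situations (I) with $r=1$ and (II) have the same asymptotics. So $\E[\cN_\ell-\cN_\ell^\delta]=o(\E[\cN_\ell])$, and it suffices to study $\cN_\ell^\delta$.

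Realise the layers as the values at time $1$ of a Gaussian process with independent increments, whose covariance at time $s$ is $s$ times~\eqref{kernel}. Let $\mathcal F_s$ be its filtration, and put
\[
\cM_\ell(s)=\frac{\E[\cN_\ell^\delta\mid\mathcal F_s]}{\E[\cN_\ell^\delta]},\qquad V_{\ell\ell'}(s)=\gcd(\ell,\ell')\log F^+_{\lcm(\ell,\ell')}(s).
\]
The functions $V_{\ell\ell'}$ are smooth on $[0,1]$ and vanish at $0$. Two cycles of lengths $\ell D$ and $\ell'D$ are joined by $\gcd(\ell,\ell')$ pair cycles, each of length $\lcm(\ell,\ell')D$ and sign $+$. A product of conditional expectations is an expectation over copies that branch off at the corresponding times. So (I) gives, for $s_1,\dots,s_r<1$,
\begin{equation}\label{mixed}
\E\prod_c\cM_{\ell_c}(s_c)\to\exp\sum_{c<c'}V_{\ell_c\ell_{c'}}(s_c\wedge s_{c'}).
\end{equation}
Let $U(s)=\cM_\ell(s)\cM_{\ell'}(s)e^{-V_{\ell\ell'}(s)}$. For $s<s'<1$,
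\begin{equation}\label{almost}
\E\big(\E[U(s')\mid\mathcal F_s]-U(s)\big)^2\to0 .
\end{equation}
Indeed, expanding the square gives $\E X^2-2\E XU(s)+\E U(s)^2$, where $X=\E[U(s')\mid\mathcal F_s]$. Each of these three expectations involves four copies in two groups. The correlation is $s$ or $s'$ within a group, and $s$ between the groups. The factors $e^{-V_{\ell\ell'}}$ cancel the contributions within the groups. By (I) the three limits are equal.

Fix finitely many periods. Take a subsequential limit in law of the $\cM_\ell(s)$ at rational $s<1$, and keep the same notation. All moments are bounded by~\eqref{mixed}. So the limits are non-negative martingales in their joint filtration, with $\cM_\ell(0)=1$. By~\eqref{almost}, each $U$ is a martingale as well. With $x=e^{V_{\ell\ell}(s')-V_{\ell\ell}(s)}$, formula~\eqref{mixed} gives
\[
\E(\cM_\ell(s')-\cM_\ell(s))^4=e^{6V_{\ell\ell}(s)}(x^6-4x^3+6x-3)=O(|s'-s|^2).
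\]
By Kolmogorov's criterion the martingales extend continuously to $[0,1)$. It\^o's formula for $U$ then yields
\[
d\langle\cM_\ell,\cM_{\ell'}\rangle=\cM_\ell\cM_{\ell'}\,dV_{\ell\ell'} .
\]
Until some $\cM_\ell$ vanishes, the processes $\log\cM_\ell+\frac12V_{\ell\ell}$ are continuous local martingales with covariations $V_{\ell\ell'}$. These are bounded, so no $\cM_\ell$ ever vanishes. They are also deterministic, so by L\'evy's theorem the processes are jointly Gaussian with covariance $V(s)$. This identifies the limit law for each rational $s<1$.

It remains to let $s\to1$. Situation (III) counts $\cN_\ell^\delta(\cN_\ell^\delta-\ell)$, and $\E[\cN_\ell^\delta]\to\infty$. Hence, for the original martingales,
\[
\E(\cM_\ell(1)-\cM_\ell(s))^2=\E\cM_\ell(1)^2-\E\cM_\ell(s)^2\to e^{V_{\ell\ell}(1)}-e^{V_{\ell\ell}(s)}.
\]
The right-hand side tends to $0$ as $s\to1$. This proves the convergence in (ii).

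Finally, we check that the covariances are positive. Deleting the reflection terms in~\eqref{K} decreases every $\tr K^j$. Since $\log\det(I-K)=-\sum_j\tr K^j/j$, a pair cycle of sign $+$ has $\Lambda\le(1-(\rho/\gamma)^n)^2$. As $\rho>0$ at $s=1$,
\[
F_n^+\ge\frac{(1-\rho^n)^2}{(1-\gamma^n\rho^n)(1-\gamma^{-n}\rho^n)}>1,
\]
because the numerator exceeds the denominator by $\rho^n(\gamma^n+\gamma^{-n}-2)$. The proof of Theorem~\ref{main} is complete.\qed

\end{document}
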